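# What Pooled IV Estimates in Heterogeneous Spatial Dynamic Panel Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pooled IV is inconsistent for the mean coefficients of a spatial dynamic panel with random slopes. This paper shows that it can nevertheless measure spillovers better than the mean coefficients do. We consider stable, non-negative autoregressive coefficients, i.i.d. across units, and one covariate with an AR(1) idiosyncratic component. The spatial and temporal coefficients are independent or suitably positively dependent, and the covariate slope is mean independent of them. On any non-negative row-normalised network, the expected response is then exactly that of a non-random model with extra non-negative links and lags. On link-symmetric networks, such as rings and square rook tori, every entry of the long-run multiplier implied by pooled IV with the standard instruments lies between the Mean Group plug-in value and the true expected value. This holds at any strength of heterogeneity. We also determine how far the expected response is from a homogeneous spatial model. For coefficients with dispersion $\sigma$, in a factor-free Gaussian design on a link-symmetric network with $T=O(N)$, spatial instruments give the J-test no power until $\sigma$ reaches $(NT)^{-1/8}$. A second time lag lowers this threshold to $(NT)^{-1/4}$.

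## 1 Introduction

Spatial models are mostly estimated in order to measure multipliers: the effect of a local change on the unit where it occurs, on other units, and on the whole system (LeSage and Pace, 2009). Units also differ in how strongly they respond to their neighbours and to their own past. Since Robertson and Symons (1992) and Pesaran and Smith (1995), the usual advice under such heterogeneity has been to avoid pooling and to average unit-specific estimates.

Aquaro et al. (2021) and Chen et al. (2022) develop unit-specific estimators for spatial panels. Chen, Cui, Sarafidis and Yamagata (2025), henceforth CCSY, combine spatial lags, dynamics and interactive effects. They show that a Mean Group IV estimator is consistent for the mean coefficients and that the pooled IV estimator is not. Kripfganz and Sarafidis (2026) note that the inconsistency persists without dynamics.

Two details of CCSY motivate this paper. First, their reported total effects agree with the homogeneous formula evaluated at the mean coefficients. For investment, $(0.027+0.071)/(1-0.628)=0.263$, against a reported $0.264$. Second, their simulations use the pooled J-test of Cui et al. (2023) to diagnose heterogeneity, and its power depends sharply on the instruments. With $N=T=200$, it rejects in 8.6% of samples with a second spatial lag as instrument, and in 76.9% with a second time lag. Both observations raise the same question: *which model does the pooled estimator fit, and how wrong are its spillovers?*

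We give four results, under the assumptions of Section 3.1.

1. On any network, averaging over the coefficients gives an exact non-random model with additional non-negative links and lags (Theorem 3.1).
2. On link-symmetric networks, pooled long-run multipliers lie between the Mean Group plug-in multipliers and the truth, entry by entry (Theorem 3.2). Heterogeneity need not be small.
3. At a given discount factor, the expected multiplier is within $\sigma^2\delta+\sigma^4$ of a homogeneous spatial model, up to a constant, where $\delta$ measures the irregularity of the network. This order is sharp on networks with a reciprocal link in an open triad (Theorem 3.3).
4. In a factor-free Gaussian design on a link-symmetric network, the J-test has different detection thresholds with spatial and with temporal instruments (Theorem 3.4).

The closest econometric work is Mogstad, Torgovitsky and Volpe (working paper), who ask what OLS and IV estimands reveal in a static group-interaction model with heterogeneous coefficients. Masten (2018) studies identification of random coefficients in simultaneous equations. Li and Lunde (2026) derive limit theory for mean outcomes in heterogeneous spatial autoregressions with growing degree. Hahn et al. (2014) study tests for neglected heterogeneity in general moment models. We know of no earlier ordering of pooled and Mean Group multipliers, nor of the thresholds in Theorem 3.4.

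Several ideas are borrowed. That averaging creates additional lags goes back to Granger (1980). The positivity argument is Kaluza's (1928), whose extension to words is due to Richter and Sautel (2022). In the physics of disordered media, the additional links are called the self-energy, and it is known from perturbation expansions that a single-site approximation first fails at fourth order (Soven, 1967; Elliott et al., 1974). Theorem 3.3(a) is a two-sided version of that fact, uniform over networks and distributions.

**Notation.** We write $\|\cdot\|_1$, $\|\cdot\|_\infty$ and $\|\cdot\|$ for the column sum, row sum and Frobenius norms, and $\langle A,B\rangle=N^{-1}\operatorname{tr}(A'B)$. The $i$th unit vector is $\iota_i$, and $M_F=I-P_F$ projects off the columns of $F$. Inequalities between matrices are entrywise. For power series, $A\succeq B$ means that the inequality holds for every coefficient. Positive constants $c$ and $C$ depend only on the bounds in the assumptions.

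## 2 Model and Estimation Approach

Consider the model of CCSY with one covariate:
$$
y_{it}=\psi_i\sum_{j=1}^N w_{ij}y_{jt}+\rho_i y_{i,t-1}+\beta_ix_{it}+u_{it},\qquad x_{it}=\Gamma_i'f_t+v_{it}. \tag{2.1}
$$
The error $u_{it}=\lambda_{1i}'f_t+\lambda_{2i}'g_t+\varepsilon_{it}$ contains interactive effects. The vector $\theta_i=(\psi_i,\rho_i,\beta_i)'$ has mean $\theta=(\psi,\rho,\beta)'$. Put $e_i=\theta_i-\theta$, $\sigma^2=E\|e_i\|^2$, $\sigma_\psi^2=\operatorname{Var}\psi_i$ and $\sigma_\rho^2=\operatorname{Var}\rho_i$.

With $\Psi=\operatorname{diag}(\psi_i)$ and $R=\operatorname{diag}(\rho_i)$, define
$$
G(z)=(I-\Psi W-zR)^{-1},\qquad \Pi(z)=G(z)\operatorname{diag}(\beta_i)=\sum_{s\ge0}\Pi_sz^s .
$$
The matrix $\Pi_s$ contains the responses to the covariate at horizon $s$. Thus $\Pi(0)$ is the impact multiplier, $\Pi(1)$ is the long-run multiplier, and $z$ acts as a discount factor. The average direct effect is the mean diagonal entry, the total effect is the mean row sum, and the indirect effect is their difference. Our target is $\bar\Pi(z)=E\,\Pi(z)$.

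A homogeneous model with coefficients $\vartheta=(p,r,b)'$ has multiplier
$$
\Pi_\vartheta(z)=b\{(1-rz)I-pW\}^{-1}.
$$
Inserting consistent estimates of the mean coefficients gives, in the limit, $\Pi_{MG}=\Pi_\theta$.

Let $V_i$ stack $v_{it}$ over $t=1,\dots,T$, and let $V_{i,-s}$ be its $s$th lag. The *baseline instruments* of CCSY are
$$
V_i,\qquad \sum_jw_{ij}V_j,\qquad V_{i,-1}.
$$
A *spatial set* adds a fixed number of instruments $\sum_jq_{ij}V_j$, where each $Q=(q_{ij})$ is non-random with $\|Q\|_1+\|Q\|_\infty\le C$. We also consider adding $V_{i,-2}$. The chosen instruments form a $T\times q$ matrix $Z_i$. Its feasible version $\hat Z_i$ replaces $V_j$ by $M_{\hat F}X_j$ and $V_{i,-s}$ by $M_{\hat F}M_{\hat F_{-s}}X_{i,-s}$, where the factors are estimated by principal components.

Let $\mathbf C_i$ contain the three regressors in (2.1). The pooled estimator is
$$
\hat\theta_P=(\hat A'\hat B^{-1}\hat A)^{-1}\hat A'\hat B^{-1}\hat c_y,\qquad (\hat A,\hat B,\hat c_y)=\frac1{NT}\sum_{i=1}^N\hat Z_i'(\mathbf C_i,\hat Z_i,y_i).
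$$
Let $(\bar A,\bar B,\bar c_y)$ be the expectations of these averages with $Z_i$ in place of $\hat Z_i$, and put $m(\vartheta)=\bar c_y-\bar A\vartheta$. The pooled estimand $\theta_P=(p_P,r_P,b_P)'$ minimises $m(\vartheta)'\bar B^{-1}m(\vartheta)$. Its multiplier is $\Pi_P=\Pi_{\theta_P}$.

**Remark 2.1.** The realised average direct and total effects lie within $O_p(N^{-1/2})$ of those of $\bar\Pi$, by Lemma A.1 and the Efron–Stein inequality. One can also estimate them by inserting all $N$ unit-specific estimates into $\Pi$, as in LeSage and Chih (2016). Our comparison concerns the two methods that summarise the panel by one coefficient vector.

## 3 Assumptions and Asymptotic Theory

### 3.1 Assumptions

**Assumption 1 (weighting matrix).** $W\ge0$ has zero diagonal and unit row sums, and $\|W\|_1\le C$.

**Assumption 2 (random coefficients).** The $\theta_i$ are i.i.d. on $\Theta=[0,\psi^+]\times[0,\rho^+]\times[-\beta^+,\beta^+]$, where $\psi^+\|W\|_1+\rho^+\le\kappa<1$ and $1\le\beta^+\le C$. Moreover, $\beta\ge c$.

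**Assumption 3 (dependence within units).** $E(\beta_i\mid\psi_i,\rho_i)=\beta$. The moments $\mu_{s,t}=E(\psi_i^s\rho_i^t)$ are positive and satisfy
$$
\mu_{s+1,t+1}\,\mu_{s,t}\ge\mu_{s+1,t}\,\mu_{s,t+1}\qquad(s,t\ge0).
$$

**Assumption 4 (covariate and errors).**

1. The $v_{it}$ are stationary Gaussian AR(1) processes with unit variance and coefficient $\phi\in[0,1)$, independent across $i$.
2. The collections $\{v_{it}\}$, $\{\theta_i\}$ and $\{u_{it},\Gamma_i,f_t\}$ are mutually independent. The second moments of $u_{it}$ and $\Gamma_i'f_t$ are bounded, and (2.1) starts in the infinite past.
3. The number of factors is fixed, and $\|M_{\hat F_{-s}}-M_{F_{-s}}\|=o_p(1)$ for $s=0,1,2$.

**Assumption 5 (identification).** The smallest singular values of $\bar B$, and of the $3\times3$ block of $\bar A$ given by the baseline instruments, are at least $c$.

Assumptions 1 and 2 add sign restrictions to a stability condition of the kind used by CCSY. The moment inequality in Assumption 3 holds when $\psi_i$ and $\rho_i$ are independent, comonotone or affiliated. Assumption 4(3) is the usual consistency of principal components (Bai, 2003).

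A *link* is a pair $(i,j)$ with $w_{ij}>0$. We call $W$ *link-symmetric* if any link can be mapped to any other by a permutation of units that leaves $W$ unchanged. Examples are the circular matrix in CCSY's simulations, the rook matrix on a square torus, and equal-sized groups.

### 3.2 Asymptotic Theory

**Proposition 3.1.** *Under Assumptions 1, 2, 4 and 5, $\hat\theta_P-\theta_P\to_p0$ as $N,T\to\infty$.*

The first theorem describes the model that generates the expected response. Define $\Lambda_{ij}=\sum_lw_{il}^2w_{li}w_{lj}$, and let $\operatorname{dg}(W^2)$ be the diagonal part of $W^2$.

**Theorem 3.1.** *Under Assumptions 1–3, there is a non-random matrix power series $\Delta(z)$ such that, for $z\in[0,1]$,*
$$
\bar\Pi(z)=\beta\{I-K(z)\}^{-1}=\beta\sum_{n\ge0}K(z)^n,\qquad K(z)=\psi W+\rho zI+\Delta(z),
$$
*and*
$$
\Delta(z)\succeq\sigma_\rho^2z^2I+\psi\sigma_\psi^2\operatorname{dg}(W^2)W+\sigma_\psi^4\Lambda\succeq0. \tag{3.1}
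$$

Heterogeneity therefore adds a second time lag, strengthens the links of units with reciprocal ties, and creates links that are absent from $W$. No added weight is negative. This sign property gives the main result.

**Theorem 3.2.** *Let Assumptions 1–4 hold and let $W$ be link-symmetric. With the baseline instruments, $m(\vartheta)=0$ has a unique solution $\theta_P$. It satisfies $p_P,r_P,b_P>0$ and $p_P+r_P<1$. For every $z\in[\phi,1]$,*
$$
\Pi_{MG}(z)\le\Pi_{\theta^*}(z)\le\Pi_P(z)\le\bar\Pi(z), \tag{3.2}
$$
*where $\theta^*=\big(\psi+\psi\sigma_\psi^2(W^2)_{11},\ \rho+\phi\sigma_\rho^2,\ \beta\big)'$. If $\phi=0$, then (3.2) also holds for the responses at each horizon.*

The pooled long-run direct, indirect and total effects are thus lower bounds for the true ones, and they are at least as accurate as the Mean Group plug-in effects. The total effect is strictly more accurate when $\sigma_\psi^2(W^2)_{11}>0$ or $\phi\sigma_\rho^2>0$. In this setting the pooled estimand also never has a spurious unit root.

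**Remark 3.1.** Symmetry serves only to justify pooling all links. Proposition A.1 proves the ordering on every network for the population IV fit whose coefficients may differ across units and links. By uniqueness, that fit gives a common coefficient to links that are equivalent under a symmetry of $W$.

We next measure the gaps in (3.2). The distance from a homogeneous spatial model at discount factor $z$ is
$$
\mathcal D(z)=\inf_{\alpha,\gamma\in\mathbb R}\|(I-\alpha W)\bar\Pi(z)-\gamma I\|_\infty .
$$
Let $\tau_i$ be the first return time to $i$ of the Markov chain with transition matrix $W$. Put
$$
h_i(z)=\sum_{n\ge2}\Big(\frac{\psi}{1-z\rho}\Big)^{n-1}\Pr(\tau_i=n),\qquad \delta(z)=\max_ih_i(z)-\min_ih_i(z).
$$
Here $h_i$ is the feedback that unit $i$ receives from its own outcome. We have $\delta=0$ whenever the symmetries of $W$ can map any unit to any other.

**Theorem 3.3.** *Let Assumptions 1 and 2 hold and let $z\in[0,1]$.*

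*(a) $\mathcal D(z)\le C\{\sigma^2\delta(z)+\sigma^4\}$. Suppose also that Assumption 3 holds, that $\sigma_\psi^2\ge c\sigma^2$, and that $\Lambda_{ij}\ge c$ for some $i\ne j$ with $w_{ij}=0$. Then $\mathcal D(z)\ge c\{\sigma^2\delta(z)+\sigma^4\}$.*

*(b) $\|\bar\Pi(z)-\Pi_{MG}(z)\|_\infty\le C\sigma^2$. Under Assumption 3, this norm is at least $\beta\psi\sigma_\psi^2\max_i(W^2)_{ii}$.*

*(c) Under Assumptions 4 and 5, for any spatial set and sufficiently small $\sigma$,*
$$
\|\bar\Pi(\phi)-\Pi_P(\phi)\|_\infty+\|m(\theta_P)\|\le C\{\sigma^2\delta(\phi)+\sigma^4\}.
$$

The upper bounds allow arbitrary dependence among $\psi_i$, $\rho_i$ and $\beta_i$. When $\delta=0$, the pooled error at $z=\phi$ is $O(\sigma^4)$, while the plug-in error is of order $\sigma^2$ under the lower bound in (b).

The same accuracy hides heterogeneity from the J-test. Define
$$
m_i(\vartheta)=T^{-1}Z_i'(y_i-\mathbf C_i\vartheta),\qquad \hat m=N^{-1}\sum_im_i,\qquad \hat\Omega=N^{-1}\sum_im_i(\hat\theta_P)m_i(\hat\theta_P)',
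$$
$$
J=N\min_\vartheta\hat m(\vartheta)'\hat\Omega^{-1}\hat m(\vartheta).
$$
Standard errors for $\hat\theta_P$ use the sandwich formula with $\hat\Omega/N$. Let $U$ be the indicator matrix of pairs at network distance two.

**Assumption 6 (local design).**

1. There are no factors, so $\hat Z_i=Z_i$. The $u_{it}$ are i.i.d. $N(0,\sigma_\varepsilon^2)$.
2. $W$ is the row-normalised adjacency matrix of an undirected link-symmetric graph of fixed degree. Each $Q$ is invariant under its symmetries, and $q>3$.
3. $N\to\infty$, $T=O(N)$ and $\sigma\to0$. Moreover $\|e_i\|\le C\sigma$, $\psi\ge c$, and $\sigma_\psi^2,\sigma_\rho^2\ge c\sigma^2$.

**Theorem 3.4.** *Let Assumptions 1–6 hold.*

*(a) For every spatial set, $J\to_d\chi^2_{q-3}$ if $NT\sigma^8\to0$. If $U\ne0$ and the span of $I$, $W$ and the matrices $Q$ contains $U$ and $UW$, then $J\to_p\infty$ if $NT\sigma^8\to\infty$.*

*(b) If the instruments include $V_{i,-2}$, then $J\to_d\chi^2_{q-3}$ if $NT\sigma^4\to0$, and $J\to_p\infty$ if $NT\sigma^4\to\infty$.*

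*(c) For every spatial set, if $NT\sigma^4\to\infty$, the largest absolute pooled t-ratio for the three true mean coefficients diverges in probability.*

**Remark 3.2.** For $(NT)^{-1/4}\ll\sigma\ll(NT)^{-1/8}$, pooled inference on the mean coefficients fails with probability tending to one, yet the J-test with any spatial set has power equal to its size. One further time lag removes this range. On a ring, the span condition in (a) is met by $Q=W^2$ and $Q=W^3$. The theorem supplies a mechanism for the contrast in CCSY's simulations, although their design also has factors and a second covariate.

## 4 Illustration: An Exactly Solvable Network

Take disjoint rings of four units, with $\phi=0$ and $\beta_i=1$. Let $\psi_i=0.6\pm\sigma_\psi$ with equal probabilities. The impact multipliers do not depend on the distribution of $\rho_i$.

Within a ring, put $\psi_o=(\psi_1+\psi_3)/2$ and $\psi_e=(\psi_2+\psi_4)/2$, and define
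$$
G_0=E\frac1{1-\psi_o\psi_e},\qquad G_1=E\frac{\psi_o}{1-\psi_o\psi_e}.
$$
Solving the four equations gives the first row of $\bar\Pi(0)$ as $\tfrac12(G_0+1,\ G_1,\ G_0-1,\ G_1)$. The baseline moment conditions then give $p_P=G_1/G_0$ and $b_P=(G_0+1-p_PG_1)/2$.

**Table 4.1: Population impact effects**

| $\sigma_\psi$ | Method | Spatial coefficient | Direct | Indirect |
|---|---|---|---|---|
| 0.15 | Mean Group plug-in | 0.600 | 1.2813 | 1.2188 |
| | Pooled IV | 0.611 | 1.2987 | 1.2748 |
| | True expected effect | | 1.2988 | 1.2754 |
| 0.30 | Mean Group plug-in | 0.600 | 1.2813 | 1.2188 |
| | Pooled IV | 0.663 | 1.4013 | 1.5855 |
| | True expected effect | | 1.4039 | 1.6025 |

At $\sigma_\psi=0.30$, the correct mean coefficient understates the indirect effect by 24%. The inconsistent pooled coefficient understates it by 1.1%.

## 5 Concluding Remarks

Estimating mean coefficients and estimating mean spillovers are different problems. Under the conditions of Theorem 3.2, pooling is inconsistent for the first, yet improves on the Mean Group plug-in for long-run spillovers. Where the mean coefficients are the target, Theorem 3.4 supports including a second time lag in the J-test.

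The ordering has not been proved for a fully pooled fit on irregular networks, for negative coefficients, or for Durbin terms. It therefore does not apply directly to CCSY's regional application. The testing thresholds have been proved only without factors.

## References

Aquaro, M., Bailey, N. and Pesaran, M. H. (2021). Estimation and inference for spatial models with heterogeneous coefficients. *Journal of Applied Econometrics* 36, 18–44.

Bai, J. (2003). Inferential theory for factor models of large dimensions. *Econometrica* 71, 135–171.

Chen, J., Cui, G., Sarafidis, V. and Yamagata, T. (2025). IV estimation of heterogeneous spatial dynamic panel models with interactive effects. arXiv:2501.18467.

Chen, J., Shin, Y. and Zheng, C. (2022). Estimation and inference in heterogeneous spatial panel data models with a multifactor error structure. *Journal of Econometrics* 229, 55–79.

Cui, G., Sarafidis, V. and Yamagata, T. (2023). IV estimation of spatial dynamic panels with interactive effects. *Econometrics Journal* 26, 124–146.

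Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Annals of Statistics* 9, 586–596.

Elliott, R. J., Krumhansl, J. A. and Leath, P. L. (1974). The theory and properties of randomly disordered crystals and related physical systems. *Reviews of Modern Physics* 46, 465–543.

Granger, C. W. J. (1980). Long memory relationships and the aggregation of dynamic models. *Journal of Econometrics* 14, 227–238.

Hahn, J., Newey, W. K. and Smith, R. J. (2014). Neglected heterogeneity in moment condition models. *Journal of Econometrics* 178, 86–100.

Kaluza, T. (1928). Über die Koeffizienten reziproker Potenzreihen. *Mathematische Zeitschrift* 28, 161–170.

Kripfganz, S. and Sarafidis, V. (2026). Chasing opportunity: Spillovers and drivers of U.S. state population growth. arXiv:2601.10444.

LeSage, J. P. and Chih, Y.-Y. (2016). Interpreting heterogeneous coefficient spatial autoregressive panel models. *Economics Letters* 142, 1–5.

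LeSage, J. P. and Pace, R. K. (2009). *Introduction to Spatial Econometrics*. CRC Press.

Li, W. and Lunde, R. (2026). Central limit theorems and network-free inference for heterogeneous spatial autoregressions on sparse graphons. arXiv:2610.40630.

Masten, M. A. (2018). Random coefficients on endogenous variables in simultaneous equations models. *Review of Economic Studies* 85, 1193–1250.

Mogstad, M., Torgovitsky, A. and Volpe, O. The linear-in-means model with heterogeneous interactions. Working paper.

Pesaran, M. H. and Smith, R. (1995). Estimating long-run relationships from dynamic heterogeneous panels. *Journal of Econometrics* 68, 79–113.

Richter, S. and Sautel, J. (2022). Multivariable versions of a lemma of Kaluza's. arXiv:2208.07349.

Robertson, D. and Symons, J. (1992). Some strange properties of panel data estimators. *Journal of Applied Econometrics* 7, 175–189.

Soven, P. (1967). Coherent-potential model of substitutional disordered alloys. *Physical Review* 156, 809–813.

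## Appendix A: Proofs of the Main Theoretical Results

Let $L$ be the lag operator, and define
$$
\mathcal E(\vartheta,z)=\{(1-rz)I-pW\}\bar\Pi(z)-bI .
$$
Under Assumption 4, the residual at $\vartheta$ has the same covariances with $v$ as $\mathcal E(\vartheta,L)v_t$. Since $E(v_{it}v_{i,t-s})=\phi^{|s|}$, we obtain two facts.

* **(M1)** The covariance of unit $i$'s residual with $v_{jt}$ is $\mathcal E_{ij}(\vartheta,\phi)$. Hence the pooled moment for the instrument matrix $Q$ is $\langle Q,\mathcal E(\vartheta,\phi)\rangle$.
* **(M2)** If $\mathcal E_{ii}(\vartheta,z)=z^{s-1}(z-\phi)g(z)$ for a power series $g$ and some $s\ge1$, the covariance with $v_{i,t-s}$ is $(1-\phi^2)g(0)$.

For (M2), note that the term $g_nz^n$ contributes $g_n(\phi^n-\phi^{1+|n-1|})$, which vanishes for $n\ge1$.

We use the Efron–Stein (1981) inequality in the following form. If resampling any one of $N$ independent variables changes a function by at most $t$, its variance is at most $Nt^2/2$.

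**Lemma A.1.** *Let $G^+=\{(1-\rho^+)I-\psi^+W\}^{-1}$, and let $\nabla_l$ differentiate with respect to $\theta_l$. Under Assumptions 1 and 2, with suprema over $\Theta^N$ and $n=1,2$,*
$$
\sum_s\sup|\Pi_{s,ij}|\le CG^+_{ij},\qquad \sum_s\sup\|\nabla_l^n\Pi_{s,ij}\|\le CG^+_{il}\,[(I+W)G^+]_{lj}.
$$
*The row and column sums of $G^+$ are at most $1/(1-\kappa)$. Moreover, every twice continuously differentiable $\mathcal F$ on $\Theta^N$ satisfies*
$$
|E\mathcal F(\theta_1,\dots,\theta_N)-\mathcal F(\theta,\dots,\theta)|\le\tfrac12\sigma^2\sum_l\sup\|\nabla_l^2\mathcal F\|. \tag{A.1}
$$

**Proof.** The Neumann series gives $0\preceq G(z)\preceq\{(1-\rho^+z)I-\psi^+W\}^{-1}$ and the bounds on $G^+$. The derivative bounds follow from
$$
\partial G/\partial\psi_l=G\iota_l\iota_l'WG,\qquad \partial G/\partial\rho_l=zG\iota_l\iota_l'G,
$$
and linearity in $\beta_l$. A second derivative only inserts a bounded $(l,l)$ entry. For (A.1), replace the $\theta_l$ by $\theta$ one at a time and use Taylor's formula. Each linear term has mean zero. ∎

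In particular,
$$
\max_i\sum_{s,j}|\bar\Pi_{s,ij}-\Pi_{MG,s,ij}|\le C\sigma^2. \tag{A.2}
$$
Hence $\|m(\theta)\|\le C\sigma^2$. Under Assumption 5, for every instrument set,
$$
\|\theta_P-\theta\|+\|m(\theta_P)\|\le C\sigma^2. \tag{A.3}
$$

**Lemma A.2.** *Let Assumptions 1, 2 and 4 hold. Suppose $x_{it}=v_{it}$, $\|e_i\|\le\varsigma$, and $u_{it}$ is either zero or Gaussian white noise. Let $S_i$ be any entry of $T^{-1}Z_i'(\mathbf C_i,Z_i,y_i)$, and put $\epsilon^2=(T^{-1}+\varsigma^2)/N$. Then*
$$
\operatorname{Var}S_i\le CN\epsilon^2,\qquad \operatorname{Var}\Big(\frac1N\sum_iS_i\Big)\le C\epsilon^2,\qquad \Big\|\operatorname{Var}\Big(\frac1N\sum_i(S_i-ES_i)e_i\Big)\Big\|\le C\varsigma^2\epsilon^2 .
$$

**Proof.** Condition on the coefficients. For any weights $d_i$, we can write $\sum_id_iS_i=T^{-1}\mathsf a'\mathsf D\mathsf b$. Here $\mathsf D$ is diagonal with $\|\mathsf D\|^2=T\sum_id_i^2$, and $\mathsf a,\mathsf b$ are jointly Gaussian $NT$-vectors. Their covariance matrices have bounded spectral norm, because the filters have bounded row and column sums on the unit circle. The Gaussian fourth-moment formula bounds the conditional variance by $C\sum_id_i^2/T$.

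Let $\tilde S_i$ be the conditional mean of $S_i$. By Lemma A.1, its Lipschitz constants $L_{il}$ with respect to $\theta_l$ have bounded row and column sums. Thus $|\tilde S_i-ES_i|\le C\varsigma$. Resampling one $\theta_l$ changes $\sum_i\tilde S_i$ by at most $C\varsigma$, and changes $\sum_i(\tilde S_i-ES_i)e_i$ by at most $C\varsigma^2$. The Efron–Stein inequality and the law of total variance finish the proof. ∎

**Proof of Proposition 3.1.** We have $M_{\hat F}X_i-V_i=(M_{\hat F}-M_F)X_i-P_FV_i$ and $E\|P_FV_i\|^2\le C$. The lagged instruments are handled in the same way, so $(NT)^{-1}\sum_i\|\hat Z_i-Z_i\|^2=o_p(1)$. By Cauchy–Schwarz, we may replace $\hat Z_i$ by $Z_i$.

The vectors $y_t-\Pi(L)v_t$ and $x_t-v_t$ are independent of $v$, and their entries have bounded second moments. Their contributions to the sample moments therefore have mean zero and variance $O(1/(NT))$. Lemma A.2, with $\varsigma=C$, covers the remaining terms. Assumption 5 completes the proof. ∎

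**Proof of Theorem 3.1.** Write $\bar G=EG$. Assumption 3 gives $\bar\Pi=\beta\bar G$.

Consider finite words $\omega$ in the $2N$ symbols $\psi_i,\rho_i$. Let $\mu(\omega)$ be the expectation of the corresponding product of coefficients. Let $\mathsf M(\omega)$ be the corresponding ordered product of the matrices $\mathsf M(\psi_i)=\iota_i\iota_i'W$ and $\mathsf M(\rho_i)=z\iota_i\iota_i'$. The Neumann series reads
$$
\bar G=\sum_\omega\mu(\omega)\mathsf M(\omega),
$$
where the empty word contributes $I$. For non-empty words, define $\pi$ recursively by
$$
\mu(\omega)=\sum_{\omega=\omega_1\omega_2,\ \omega_1\ne\emptyset}\pi(\omega_1)\mu(\omega_2). \tag{A.4}
$$

We show that $\pi\ge0$. Suppose $\omega$ contains $\psi_i$ exactly $s$ times and $\rho_i$ exactly $t$ times. Independence across units gives $\mu(\omega\psi_i)/\mu(\omega)=\mu_{s+1,t}/\mu_{s,t}$. This ratio is non-decreasing in $s$ by Cauchy–Schwarz, and in $t$ by Assumption 3. The same argument applies to $\rho_i$. Hence, for any symbol $a$ and any suffix $\omega_2$ of $\omega$,
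$$
\frac{\mu(\omega a)}{\mu(\omega)}\ge\frac{\mu(\omega_2a)}{\mu(\omega_2)}. \tag{A.5}
$$
For non-empty $\omega$, applying (A.4) to $\omega a$ and to $\omega$ gives
$$
\pi(\omega a)=\sum_{\omega=\omega_1\omega_2,\ \omega_1\ne\emptyset}\pi(\omega_1)\mu(\omega_2)\Big\{\frac{\mu(\omega a)}{\mu(\omega)}-\frac{\mu(\omega_2a)}{\mu(\omega_2)}\Big\}.
$$
Since $\pi(a)=\mu(a)>0$, induction on length yields $\pi\ge0$. Then (A.4) gives $\pi\le\mu$.

Put $K=\sum_{\omega\ne\emptyset}\pi(\omega)\mathsf M(\omega)$. Then $0\preceq K\preceq\bar G-I$, and (A.4) says that $\bar G=I+K\bar G$. Iterating bounds the partial sums of $\sum_nK^n$ by $\bar G$. The series therefore converges and equals $(I-K)^{-1}=\bar G$.

Words of length one contribute $\psi W+\rho zI$. For $l\ne i$, (A.4) gives $\pi(\psi_i\psi_l)=0$ and
$$
\pi(\rho_i\rho_i)=\sigma_\rho^2,\qquad\pi(\psi_i\psi_l\psi_i)=\psi\sigma_\psi^2,\qquad\pi(\psi_i\psi_l\psi_i\psi_l)=\sigma_\psi^4.
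$$
These three families contribute the three terms in (3.1). All other contributions are non-negative. ∎

The next proposition contains the main step for Theorem 3.2.

**Proposition A.1.** *Let Assumptions 1–4 hold. There are unique numbers $r_i$, $b_i$ and $p_{ij}$, with $p_{ij}=0$ off the links, such that for each $i$ the residual*
$$
y_{it}-\sum_jp_{ij}y_{jt}-r_iy_{i,t-1}-b_ix_{it}
$$
*is uncorrelated with $v_{it}$, with $v_{i,t-1}$, and with $v_{jt}$ for every link $(i,j)$. These numbers are positive, apart from the imposed zeros. For $z\in[\phi,1]$, the fitted multiplier is $\beta\sum_nK^*(z)^n\le\bar\Pi(z)$, where*
$$
K^*(z)\ge(\rho+\phi\sigma_\rho^2)zI+\psi\{I+\sigma_\psi^2\operatorname{dg}(W^2)\}W. \tag{A.6}
$$
*If $\phi=0$, both inequalities hold coefficientwise.*

**Proof.** Rescale so that $\beta=1$. Fix $i$ and drop it from $r_i$ and $b_i$. Let $S$ consist of $i$ and its neighbours, and let $O$ be the complement of $S$.

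*Step 1: eliminating the other units.* The equation $\bar G=I+K\bar G$ gives
$$
\bar G_{O\cdot}=(I-K_{OO})^{-1}(I_{O\cdot}+K_{OS}\bar G_{S\cdot}). \tag{A.7}
$$
The inverse is a convergent non-negative series. Substituting into the rows in $S$ shows that $\bar G_{SS}$ has inverse $I-K^S$, where
$$
K^S=K_{SS}+K_{SO}(I-K_{OO})^{-1}K_{OS}\succeq K_{SS}.
$$
Let $k(z)$ be row $i$ of $K^S$, padded with zeros. The same substitution gives
$$
(\iota_i'-k)\bar G=\iota_i'+\mathcal R,\qquad \mathcal R=K_{iO}(I-K_{OO})^{-1}I_{O\cdot}\succeq0. \tag{A.8}
$$
The row vector $\mathcal R$ vanishes on $S$. The $i$th entry of (A.8) shows that $k_i(z)<1$ on $[0,1]$.

Now apply (A.7) with $\{i\}$ in place of $S$. This gives series $\ell_j(z)\succeq0$, with $\ell_i=1$, such that $\bar G_{j\cdot}\succeq\ell_j\bar G_{i\cdot}$, with equality in column $i$. Define
$$
\tilde k(z)=\frac{k(z)-k(\phi)}{z-\phi}\succeq0,\qquad \eta(z)=\sum_j\tilde k_j(z)\ell_j(z).
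$$
Then $\tilde k\bar G\succeq\eta\,\bar G_{i\cdot}$, again with equality in column $i$. By (3.1),
$$
\eta(z)\succeq\tilde k_i(z)\succeq\rho+\sigma_\rho^2(\phi+z). \tag{A.9}
$$

*Step 2: solving the moment conditions.* Write $\mathbf p=(p_{ij})_j$. By (A.8), the residual filter is
$$
\mathcal E_{i\cdot}=\{(1-rz)\iota_i'-\mathbf p\}\bar G-b\iota_i'=d(z)\bar G+b\mathcal R,\qquad d(z)=(1-rz-b)\iota_i'-\mathbf p+bk(z).
$$
By (M1), the contemporaneous conditions say that $\mathcal E_{i\cdot}(\phi)$ vanishes on $S$. Since $d$ is supported on $S$ and $\bar G_{SS}$ is invertible, they are equivalent to $d(\phi)=0$. In that case $d(z)=(z-\phi)(b\tilde k-r\iota_i')$, and
$$
\mathcal E_{ii}(z)=(z-\phi)\{b\eta(z)-r\}\bar G_{ii}(z). \tag{A.10}
$$
By (M2), the lagged condition is $r=b\eta(0)$. The unique solution is therefore
$$
b^{-1}=1-k_i(\phi)+\phi\eta(0)>0,\qquad r=b\eta(0),\qquad p_{ij}=bk_j(\phi)\quad(j\ne i).
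$$

*Step 3: signing the error.* For $z\in[\phi,1]$,
$$
\mathcal E_{i\cdot}=b\mathcal R+b(z-\phi)\{\tilde k-\eta(0)\iota_i'\}\bar G\ \ge\ b(z-\phi)\{\eta(z)-\eta(0)\}\bar G_{i\cdot}\ \ge\ 0 .
$$
Let $K^*(z)$ have $i$th row $k(\phi)+(z-\phi)\eta(0)\iota_i'$. Step 2 shows that $\{(1-rz)\iota_i'-\mathbf p\}/b$ is row $i$ of $I-K^*$. Hence the last display says that $\bar G\ge I+K^*\bar G$. Inequality (A.6) follows from (3.1) and (A.9), so $K^*\ge0$. Iterating gives $\sum_nK^{*n}\le\bar G$, and this sum is the fitted multiplier $(I-K^*)^{-1}$. When $\phi=0$, every inequality in this step holds coefficientwise. ∎

**Proof of Theorem 3.2.** For a common $\vartheta$, the matrix $\mathcal E(\vartheta,z)$ is invariant under the symmetries of $W$. It is therefore constant on the diagonal and constant on links. Thus the three pooled conditions are equivalent to the conditions of Proposition A.1 with $p_{ij}=pw_{ij}$, $r_i=r$ and $b_i=b$. Conversely, the unique solution in that proposition is invariant, so it has this form.

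The upper bound in (3.2) is now immediate. The lower bounds follow by inserting (A.6) into the Neumann series. Finally, $K^*(1)$ is non-negative with constant row sum $1-\beta(1-r_P-p_P)/b_P$. Its Neumann series converges, so $p_P+r_P<1$. ∎

**Proof of Theorem 3.3.** *(a) Upper bound.* Fix $z$, and put $a_i=\psi_i/(1-z\rho_i)\in[0,\kappa]$ and $\tilde\beta_i=\beta_i/(1-z\rho_i)$. The vector $y=\Pi(z)x$ solves $y_i=a_i(Wy)_i+\tilde\beta_ix_i$.

Let $\chi_{ij}$ be the $(i,j)$ entry of $W\Pi(z)$ when $\theta_i$ is replaced by $(0,0,1)'$. It is independent of $\theta_i$. Solving the equations of the other units gives
$$
(Wy)_i=\chi_{ii}y_i+\sum_{j\ne i}\chi_{ij}x_j .
$$
The term $\chi_{ii}$ is a sum over first-return walks. It lies in $[0,\kappa]$ and equals $h_i$ when all other units have coefficients $\theta$. Substituting unit $i$'s equation,
$$
y_i-\alpha(Wy)_i=\tilde\beta_ix_i+\frac{a_i-\alpha}{1-a_i\chi_{ii}}\Big(\chi_{ii}\tilde\beta_ix_i+\sum_{j\ne i}\chi_{ij}x_j\Big).
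$$
Define
$$
\Phi_\alpha(h)=E\frac{a_1-\alpha}{1-a_1h},\qquad \Xi_\alpha(h)=h\,E\frac{\tilde\beta_1(a_1-\alpha)}{1-a_1h}.
$$
The matrix $Y^\alpha=(I-\alpha W)\bar\Pi(z)$ then has entries
$$
Y^\alpha_{ij}=E\{\Phi_\alpha(\chi_{ii})\chi_{ij}\}\quad(j\ne i),\qquad Y^\alpha_{ii}=E\tilde\beta_1+E\,\Xi_\alpha(\chi_{ii}).
$$

For $h\in[0,\kappa]$, let $\alpha(h)$ solve $\Phi_\alpha(h)=0$. It is the mean of $a_1$ under the law tilted by $1/(1-a_1h)$. Lipschitz functions of $\theta_1$ have covariance $O(\sigma^2)$, so $\alpha(h)=Ea_1+O(\sigma^2)$. For any such $\alpha$, the functions $\Phi_\alpha$ and $\Xi_\alpha$, and their first two derivatives, have the form $E\{(a_1-\alpha)g(\theta_1)\}$ with $g$ bounded and Lipschitz. They are therefore bounded by $C\sigma^2$ on $[0,\kappa]$.

By the chain rule and Lemma A.1,
$$
\sum_{j,l}\sup\|\nabla_l^2\{\Phi_\alpha(\chi_{ii})\chi_{ij}\}\|+\sum_l\sup\|\nabla_l^2\,\Xi_\alpha(\chi_{ii})\|\le C\sigma^2 .
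$$
Inequality (A.1) supplies a second factor $\sigma^2$:
$$
\sum_{j\ne i}|Y^\alpha_{ij}-\Phi_\alpha(h_i)\chi^0_{ij}|+|Y^\alpha_{ii}-E\tilde\beta_1-\Xi_\alpha(h_i)|\le C\sigma^4. \tag{A.11}
$$
Here $\chi^0_{ij}$ is the value of $\chi_{ij}$ at the mean coefficients, and $\sum_j|\chi^0_{ij}|\le C$. Choose
$$
\alpha=\alpha(h_1),\qquad \gamma=E\tilde\beta_1+\Xi_\alpha(h_1). \tag{A.12}
$$
Then $|\Phi_\alpha(h_i)|+|\Xi_\alpha(h_i)-\Xi_\alpha(h_1)|\le C\sigma^2\delta$, which proves the upper bound.

*Lower bound.* Let $\alpha$ and $\gamma$ be arbitrary, and put $Y=Y^\alpha-\gamma I$. Theorem 3.1 gives
$$
Y(I-K)=\beta(I-\alpha W)-\gamma(I-K),
$$
and $\|I-K\|_\infty\le\|\bar G\|_\infty\le C$. If $|\gamma|\le\beta/2$, the diagonal entries on the right are at least $\beta/2$. Otherwise, the entry at the unlinked pair $(i,j)$ has modulus $|\gamma|K_{ij}\ge\beta\sigma_\psi^4\Lambda_{ij}/2$. Hence $\mathcal D\ge c\sigma^4$.

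Next, $\bar\Pi\ge\beta I$ implies $\sum_{j\ne i}(W\bar\Pi)_{ij}\ge\beta$. Applying (A.11) at $\alpha(h_i)$ gives
$$
\|Y\|_\infty\ge\beta|\alpha-\alpha(h_i)|-C\sigma^4\qquad\text{for every }i.
$$
With subscript $h$ denoting the tilted law, whose density is at least $1-\kappa$,
$$
\alpha'(h)=\operatorname{Cov}_h\Big(a_1,\frac{a_1}{1-a_1h}\Big)\ge\operatorname{Var}_h(a_1)\ge(1-\kappa)\operatorname{Var}(a_1).
$$
The terms of $a_1=\sum_sz^s\psi_1\rho_1^s$ have non-negative covariances, by (A.5). Thus $\operatorname{Var}(a_1)\ge\sigma_\psi^2$, and $\mathcal D\ge c\sigma^2\delta-C\sigma^4$. Combining the two lower bounds proves (a).

*(b)* The upper bound follows from (A.2). Under Assumption 3,
$$
\bar\Pi-\Pi_{MG}=\bar G\,\Delta\,\Pi_{MG}\ge\beta\Delta, \tag{A.13}
$$
and (3.1) gives the lower bound.

*(c)* Take $\alpha$ and $\gamma$ from (A.12) at $z=\phi$. They equal $\psi/(1-\phi\rho)$ and $\beta/(1-\phi\rho)$ up to $O(\sigma^2)$. Put
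$$
\vartheta(r)=\big((1-r\phi)\alpha,\ r,\ (1-r\phi)\gamma\big)'.
$$
Write $\Upsilon=\sigma^2\delta(\phi)+\sigma^4$. For bounded $r$, part (a) gives $\|\mathcal E(\vartheta(r),\phi)\|_\infty\le C\Upsilon$. By (M1), all contemporaneous moments are $O(\Upsilon)$.

The lagged moment is affine in $r$. Without heterogeneity,
$$
\mathcal E(\vartheta(r),z)=\frac{(\rho-r)(z-\phi)}{1-\rho\phi}\,\Pi_{MG}(z).
$$
By (M2) and (A.2), the lagged moment therefore equals
$$
(\rho-r)\,\frac{1-\phi^2}{1-\rho\phi}\,\langle I,\Pi_{MG}(0)\rangle,
$$
up to errors of order $\sigma^2$ in its intercept and slope. Since $\langle I,\Pi_{MG}(0)\rangle\ge\beta$, it has a root $r^\circ=\rho+O(\sigma^2)$ for small $\sigma$.

Thus $\|m(\vartheta(r^\circ))\|\le C\Upsilon$. Assumption 5 gives $\|m(\theta_P)\|+\|\theta_P-\vartheta(r^\circ)\|\le C\Upsilon$, and so
$$
\|\mathcal E(\theta_P,\phi)\|_\infty\le C\Upsilon. \tag{A.14}
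$$
Finally, $\bar\Pi(\phi)-\Pi_P(\phi)=\{(1-r_P\phi)I-p_PW\}^{-1}\mathcal E(\theta_P,\phi)$. The inverse is bounded for small $\sigma$, by (A.3). ∎

**Proof of Theorem 3.4.** Write $m_P=m(\theta_P)$, $A_i=T^{-1}Z_i'\mathbf C_i$, $\xi_i=T^{-1}Z_i'u_i$ and $\epsilon^2=(T^{-1}+\sigma^2)/N$. Let $\bar\xi$ and $\bar e$ be the cross-sectional averages of $\xi_i$ and $e_i$. Symmetry gives $EA_i=\bar A$ and $\delta=0$.

*Step 1: expansion.* We have $m_i(\vartheta)=\xi_i+A_i(\theta_i-\vartheta)$. By Lemma A.2 and (A.3),
$$
\hat m(\theta_P)=m_P+\bar\xi+\bar A\bar e+O_p(\sigma\epsilon).
$$
Conditionally on $v$, $\sqrt{NT}\,\bar\xi\sim N(0,\sigma_\varepsilon^2\hat B)$. Also $\hat A-\bar A$ and $\hat B-\bar B$ are $O_p(\epsilon)$, and $\bar A'\bar B^{-1}m_P=0$. Hence $\hat\theta_P-\theta_P=O_p(\epsilon)$.

Let the columns of $\hat H$ be an orthonormal basis for the null space of $\hat A'$. Then $\hat H'\hat m$ does not depend on $\vartheta$, and
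$$
J=N\,\hat m'\hat H(\hat H'\hat\Omega\hat H)^{-1}\hat H'\hat m .
$$
We can choose $\hat H=H+o_p(1)$, where $H$ is the corresponding basis for $\bar A$. Since $\hat H'\bar A=O_p(\epsilon)$ and $NT\sigma^2\epsilon^2=\sigma^2+T\sigma^4$,
$$
\sqrt{NT}\,\hat H'\hat m=\sqrt{NT}\,\hat H'(m_P+\bar\xi)+O_p\big(\sqrt{\sigma^2+T\sigma^4}\big).
$$
Moreover $\|H'm_P\|\ge c\|m_P\|$, because $m_P$ is the shortest value of $m(\vartheta)$ in the $\bar B^{-1}$ norm.

For the variance, write
$$
\hat H'm_i(\hat\theta_P)=\hat H'\xi_i+\hat H'(A_i-\hat A)(\theta_i-\hat\theta_P).
$$
By Lemma A.2, $T$ times the mean square of the second term is
$$
O_p\{(1+T\sigma^2)(\sigma^2+\epsilon^2)\}=O_p(\sigma^2+N^{-1}+T\sigma^4).
$$
Given $v$, the $\xi_i$ are independent and Gaussian, so $TN^{-1}\sum_i\xi_i\xi_i'=\sigma_\varepsilon^2\bar B+o_p(1)$. Consequently $T\hat H'\hat\Omega\hat H=O_p(1+T\sigma^4)$. It equals $\sigma_\varepsilon^2H'\bar BH+o_p(1)$ when $T\sigma^4\to0$. We conclude that:

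* $J\to_d\chi^2_{q-3}$ if $NT\|m_P\|^2\to0$ and $T\sigma^4\to0$;
* $J\to_p\infty$ if $NT\|m_P\|^2/(1+T\sigma^4)\to\infty$.

*Step 2: part (a).* Theorem 3.3(c) gives $\|m_P\|\le C\sigma^4$. Since $T=O(N)$, we have $T\sigma^4\le C(NT\sigma^8)^{1/2}$. This proves the first claim, and reduces the second to showing $\|m_P\|\ge c\sigma^4$.

Let $\mathcal E=\mathcal E(\theta_P,\phi)$, and evaluate $K$ and $\Delta$ at $\phi$. Theorem 3.1 gives
$$
\mathcal E(I-K)=\beta\{(1-r_P\phi)I-p_PW\}-b_P(I-K).
$$
Take the inner product with $U$, which vanishes on the diagonal and on links:
$$
(1-\rho\phi)\langle U,\mathcal E\rangle-\psi\langle UW,\mathcal E\rangle-\langle U,\mathcal E\Delta\rangle=b_P\langle U,K\rangle\ge b_P\sigma_\psi^4\langle U,\Lambda\rangle\ge c\sigma^4 .
$$
The first two terms are bounded by $C\|m_P\|$, by (M1), the span condition and Assumption 5. The third is $O(\sigma^6)$, by (A.14), (A.13) and (A.2). Hence $\|m_P\|\ge c\sigma^4$.

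*Step 3: part (b).* The first claim follows from (A.3). For the second, let $\vartheta_B$ be the baseline solution of Theorem 3.2, with covariate coefficient $b=\beta+O(\sigma^2)$. By (A.9) and (A.10),
$$
\mathcal E_{ii}(\vartheta_B,z)=z(z-\phi)g(z),\qquad g(0)=b\,\eta'(0)\bar G_{ii}(0)\ge b\sigma_\rho^2 .
$$
By (M2), the moment for $V_{i,-2}$ at $\vartheta_B$ is at least $c\sigma^2$. Assumption 5 gives $\|\theta_P-\vartheta_B\|\le C\|m_P\|$, so this moment is at most $C\|m_P\|$. Thus $\|m_P\|\ge c\sigma^2$. Finally, $NT\sigma^4/(1+T\sigma^4)\ge\tfrac12\min(NT\sigma^4,N)\to\infty$.

*Step 4: part (c).* Theorem 3.3(b) and (c) give $\|\Pi_P(\phi)-\Pi_{MG}(\phi)\|_\infty\ge c\sigma^2$. The map $\vartheta\mapsto\Pi_\vartheta(\phi)$ is Lipschitz near $\theta$, so $\|\theta_P-\theta\|\ge c\sigma^2$. We have $\hat\theta_P-\theta_P=O_p(\epsilon)$. The standard errors are also $O_p(\epsilon)$, because $\hat\Omega=O_p(T^{-1}+\sigma^2)$. Since $T\sigma^2\le C(NT\sigma^4)^{1/2}$,
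$$
\frac{\sigma^4}{\epsilon^2}=\frac{NT\sigma^4}{1+T\sigma^2}\to\infty .
$$
The largest absolute t-ratio therefore diverges. ∎
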